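\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\PX}{\mathrm P_X}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Black-Box Best-of-$K$ Selection:\\ Sharp Rates and Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online best-of-$K$ selection, a learner repeatedly receives $K$ random candidates, returns one, and observes its noisy reward. For Lipschitz rewards with anti-concentration exponent $\beta$, Ma, Jiang, Zhao and Yu (2026) determined the minimax regret up to logarithmic factors. We remove these factors: the minimax regret is of exact order $(KT)^{\frac{d+1-\beta}{d+2}}\wedge T^{\frac{d+1-\beta}{d+2-\beta}}$, uniformly in $K$ and $T$. The same holds for intrinsic dimension, and the optimal policy needs neither this dimension nor $\beta$. We also treat every H\"older exponent $\alpha>0$. Our bounds match up to constants for $\alpha\le1$. For $\alpha>1$ they match up to logarithmic factors, except when $\alpha$ is large relative to the intrinsic dimension and $K$ is below a constant. Smoother rewards give polynomially smaller regret and a different dependence on $K$. A third regime can appear, in which regret grows linearly in $K$. For very smooth rewards, choosing between two candidates can be polynomially harder than choosing among a larger fixed number.
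\end{abstract}

\section{Introduction}

A frozen language model can be adapted to a user by generating several responses and learning which one to show. Ma et al.\ (2026) formulated this task as a nonparametric bandit problem with $K$ independently drawn actions per round. For Lipschitz rewards, they proved that a nearest-neighbor upper confidence bound (UCB) policy is minimax optimal up to polylogarithmic factors. Their rate first grows with $KT$ and then saturates in $K$. To our knowledge, it is the best available result for this problem.

Two questions remain. The first is whether the logarithmic factors are necessary. Removing them requires confidence bounds that fail with constant probability at the finest relevant scale, although the policy maximizes these bounds over arbitrarily many candidates. The second is what additional smoothness offers. A smooth reward is best estimated on large neighborhoods, but the region from which winners are drawn may be much thinner than these neighborhoods. The usual substitution of $d/\alpha$ for $d$ then gives the wrong rate.

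We address both questions with one policy. The contributions are the following.
\begin{enumerate}[(a)]
\item Section~\ref{sec:ucb} introduces a local polynomial UCB policy and gives upper and lower bounds for every smoothness $\alpha$. For $\alpha\le1$ they match up to constants, which closes the logarithmic gap in Theorems 1--3 of Ma et al.\ (2026).
\item Section~\ref{sec:smooth} describes the minimax rate for $\alpha>1$. It can have two phase transitions in $K$, and it depends on whether the intrinsic dimension is smaller than the ambient one.
\item Section~\ref{sec:small} shows that a further term is unavoidable for very smooth rewards and small $K$. In particular, the minimax regret need not be monotone in $K$.
\end{enumerate}
The appendices contain the proofs.

\medskip\noindent\textbf{Notation.} The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $(\alpha,L,d,d_*,\underline c,\beta,C_{\rm AC})$ of the problem class, and not on $K$ or $T$. The subscript $\log$ allows an additional fixed power of $\log(eT)$. We use $\vee$ and $\wedge$ for maximum and minimum, $B(x,r)$ for closed Euclidean balls, and $\|v\|_A^2=v^\top Av$.

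\section{Best-of-$K$ Selection with H\"older Rewards}

\subsection{Settings}

We use the model of Ma et al.\ (2026). An unknown distribution $\PX$ is supported on an unknown compact set $\X\subset\mathbb R^d$ of diameter at most one. In round $t\le T$, the learner receives a set $\mathcal D_t$ of $K\ge2$ i.i.d.\ draws from $\PX$, independent of the history $\mathcal F_{t-1}$. It selects $X_t\in\mathcal D_t$ and observes $Y_t\in[0,1]$ with
\[
\E[Y_t\mid\mathcal F_{t-1},\mathcal D_t,X_t]=f(X_t),\qquad f:\X\to[0,1].
\]
With $X_t^*$ a maximizer of $f$ over $\mathcal D_t$, the expected regret of a policy $\pi$ is
\[
\E[R(\pi)]=\sum_{t=1}^T\E[f(X_t^*)-f(X_t)].
\]

Fix $\alpha>0$ and put $k=\lceil\alpha\rceil-1$. We call $f$ \emph{$(\alpha,L)$-H\"older} if it extends to a function on $\mathbb R^d$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose partial derivatives of order $k$ are $(\alpha-k)$-H\"older continuous with constant $L$. For $\alpha=1$, this is equivalent to $L$-Lipschitz continuity on $\X$.

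\subsection{Local Polynomial Upper Confidence Bound}\label{sec:ucb}

\subsubsection{Methodology}

For $j\ge0$, let $h_j=2^{-j}$ and $\eps_j=h_j^\alpha$. The \emph{level-$j$ cubes} are the half-open dyadic cubes of side $h_j$, and $Q_j(x)$ is the one containing $x$. For such a cube $Q$ with lower corner $x_Q$, let $\phi_Q(x)$ list the monomials of degree at most $k$ in $(x-x_Q)/h_j$.

Each observation is stored in exactly one cube. Summing over the observations currently stored in $Q$, define
\[
A_Q=I+\sum_s\phi_Q(X_s)\phi_Q(X_s)^\top,\qquad
\widehat f_Q(x)=\phi_Q(x)^\top A_Q^{-1}\sum_s\phi_Q(X_s)Y_s .
\]
A level-$j$ cube $Q$ \emph{resolves} $x\in Q$ if $\|\phi_Q(x)\|_{A_Q^{-1}}<\eps_j$. Let $j_t(x)$ be the least $j$ for which $Q_j(x)$ does not resolve $x$ at the start of round $t$. It is finite because an empty cube resolves nothing.

Set $U_t(x)=1$ if $j_t(x)=0$. Otherwise, with $j=j_t(x)-1$ and $Q=Q_j(x)$, let $U_t(x)$ be the projection onto $[0,1]$ of
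\begin{equation}\label{eq:index}
\widehat f_Q(x)+C_0\,\eps_j\sqrt{\log(eT/n_Q)} .
\end{equation}
The policy $\pi_{\rm LP}$ selects $X_t\in\arg\max_{x\in\mathcal D_t}U_t(x)$, breaking ties uniformly at random. It stores $(X_t,Y_t)$ in $Q_{j_t}(X_t)$, where $j_t:=j_t(X_t)$ is called the \emph{level of round $t$}.

It remains to specify $n_Q$. For $\alpha>1$, take $n_Q=1$. For $\alpha\le1$ we have $\phi_Q\equiv1$, so a level-$j$ cube resolves its points exactly when it holds $m_j=\lfloor\eps_j^{-2}\rfloor$ observations. We then call it \emph{full}. For $Q$ of level $j\ge1$, let $n_Q$ be the total number of observations stored at level $j-1$ at the moment the parent of $Q$ becomes full. At level zero, let $n_Q=1$.

With this choice, the probability of underestimation at a scale is controlled by the fraction of the horizon already spent at the preceding scale. Its cost can therefore be charged to exploration, without knowing how many cubes are relevant.

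Several ingredients come from earlier work. The bonus adapts the idea of MOSS (Audibert and Bubeck, 2009); see also Lattimore (2018) for data-dependent confidence levels. Related devices remove logarithms in contextual and continuum-armed bandits (Perchet and Rigollet, 2013; Hadiji, 2019). Optimism over a hierarchy of regions is due to Kleinberg et al.\ (2008) and Bubeck et al.\ (2011), and separating observations by accuracy is due to Auer (2002). Liu et al.\ (2021) run polynomial bandit algorithms in the cells of a fixed partition.

\subsubsection{Theoretical Guarantee}

Our two distributional assumptions are those of Ma et al.\ (2026). Taking $d_*=d$ gives their ambient-dimension setting.

\begin{assumption}\label{as:mass}
For an integer $1\le d_*\le d$, we have $\PX(B(x,r))\ge\underline c\,r^{d_*}$ whenever $x\in\X$ and $0<r\le1$.
\end{assumption}

\begin{assumption}\label{as:ac}
For some $\beta\in(0,1]$, we have $\PX(u<f\le u+b)\le C_{\rm AC}b^\beta$ whenever $u\in\mathbb R$ and $0<b\le1$.
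\end{assumption}

Let $\mathcal F(\alpha,d,d_*,\beta)$ be the class of instances with $(\alpha,L)$-H\"older reward that satisfy both assumptions, and let $\mathcal R(K,T)$ be the minimax expected regret over this class. Define
\[
\gamma=\begin{cases}\alpha\beta\wedge1,&d_*=d,\\ \alpha\beta\wedge\beta,&d_*<d,\end{cases}
\qquad D=2\alpha+d_*-\gamma,\qquad \zeta=\frac{D-\alpha}{D+\alpha\beta K},
\]
and let $h_*=(KT)^{-1/(2\alpha+d_*)}\vee T^{-1/D}$. The main rate is
\begin{equation}\label{eq:rate}
\Psi(K,T):=Th_*^\alpha\bigl(1\wedge Kh_*^{\alpha\beta}\bigr)=
\begin{cases}
(KT)^{1-\frac{\alpha(1+\beta)}{2\alpha+d_*}},&K\le T^{\gamma/D},\\[3pt]
K\,T^{1-\frac{\alpha(1+\beta)}{D}},&T^{\gamma/D}\le K\le T^{\alpha\beta/D},\\[3pt]
T^{1-\frac{\alpha}{D}},&K\ge T^{\alpha\beta/D}.
\end{cases}
\end{equation}

\begin{theorem}[Regret upper bound]\label{thm:upper}
Let $C_0$ be sufficiently large in terms of $(\alpha,L,d)$. For every instance in $\mathcal F(\alpha,d,d_*,\beta)$, every $K\ge2$ and every $T\ge1$,
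\[
\E[R(\pi_{\rm LP})]\lesssim\Psi(K,T)\quad\text{if }\alpha\le1,\qquad
\E[R(\pi_{\rm LP})]\lesssim_{\log}\Psi(K,T)+T^\zeta\quad\text{if }\alpha>1 .
\]
\end{theorem}

In all lower bounds, $\underline c$ is assumed small enough and $C_{\rm AC}$ large enough in terms of $(\alpha,L,d,\beta)$. Without some such convention the class can be empty.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\alpha>0$, $\beta\in(0,1]$, $1\le d_*\le d$, $K\ge2$ and $T\ge1$, we have $\mathcal R(K,T)\gtrsim\Psi(K,T)$. This holds even if the learner knows $\PX$.
\end{theorem}

For $\alpha\le1$ we have $\gamma=\alpha\beta$, so the middle regime of \eqref{eq:rate} disappears. The two theorems then give the following.

\begin{corollary}[Exact minimax order]\label{cor:exact}
If $\alpha\le1$, then uniformly in $K\ge2$ and $T\ge1$,
\[
\mathcal R(K,T)\asymp(KT)^{\frac{d_*+\alpha-\alpha\beta}{d_*+2\alpha}}\wedge T^{\frac{d_*+\alpha-\alpha\beta}{d_*+2\alpha-\alpha\beta}} .
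\]
\end{corollary}

At $\alpha=1$, the exponents and the lower bound are due to Ma et al.\ (2026). Corollary~\ref{cor:exact} shows that this lower bound is attained up to a constant, under the same assumptions and however large $K$ is relative to $T$. The policy uses only $\alpha$, $L$, $d$ and $T$, so adapting to $\beta$ and $d_*$ costs at most a constant factor.

\subsection{Utilizing Higher-Order Smoothness}\label{sec:smooth}

The term $T^\zeta$ in Theorem~\ref{thm:upper} can matter only when $\alpha$ is large and $K$ is bounded.

\begin{corollary}[Minimax regret for smooth rewards]\label{cor:smooth}
Let $\alpha>1$. There is a constant $K_0=K_0(\alpha,\beta,d_*)$ such that $\mathcal R(K,T)\asymp_{\log}\Psi(K,T)$ for all $K\ge K_0$ and $T\ge1$. If $\alpha\le1+d_*/2$ or $\gamma=\alpha\beta$, this holds for all $K\ge2$.
\end{corollary}

To interpret the rate, note that winners typically come from the upper level set of $f$ with mass about $1/K$. In the worst case, this set meets about $h^{-d_*}(K^{-1}+h^\gamma)$ cubes of side $h$. Each cube needs $h^{-2\alpha}$ observations, and equating the total with $T$ gives $h_*$. The resulting error $h_*^\alpha$ causes a loss only in a near tie, which has probability at most of order $1\wedge Kh_*^{\alpha\beta}$.

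The number of cubes stops decreasing at $K\asymp h_*^{-\gamma}$, while the probability of a near tie keeps increasing until $K\asymp h_*^{-\alpha\beta}$. These thresholds coincide for Lipschitz rewards. When $\gamma<\alpha\beta$ they separate, and regret is linear in $K$ between them. For example, if $d=d_*=\alpha=2$ and $\beta=1$, the three rates are
\[
(KT)^{1/3},\qquad KT^{1/5},\qquad T^{3/5},
\]
with transitions at $K=T^{1/5}$ and $K=T^{2/5}$. The Lipschitz rate is $(KT)^{1/2}\wedge T^{2/3}$.

For $\alpha>1$, low-dimensional structure is not captured by replacing $d$ with $d_*$. Take $\alpha=d_*=2$ and $\beta=1/2$. The saturated rate is $T^{3/5}$ if $d=2$, but $T^{7/11}$ if $d\ge3$. The extra coordinate allows a larger part of the support to lie on one level set.

Earlier results for smooth rewards allow the learner to query any point of a cube. Without a margin condition, Liu et al.\ (2021) obtain regret $T^{(d+\alpha)/(d+2\alpha)}$ up to logarithms, which is the limit of our saturated rate as $\beta\downarrow0$. Wang et al.\ (2019) obtain optimization error $T^{-\alpha/(2\alpha+d-\alpha\beta)}$ up to logarithms, assuming that covering numbers of level sets are controlled by their volumes. This corresponds to our saturated rate when $d_*=d$ and $\alpha\beta\le1$. We assume no regularity of level sets; Lemma~\ref{lem:cover} derives a covering bound from Assumptions~\ref{as:mass} and~\ref{as:ac}. Margin conditions that hold at every level, like Assumption~\ref{as:ac}, also appear in bipartite ranking (Cl\'emen\c con and Robbiano, 2011).

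\subsection{Small Candidate Sets}\label{sec:small}

When $K$ is small, all candidates occasionally have low reward. The learner must then rank points that it otherwise avoids. For very smooth rewards, these rounds can dominate the regret.

\begin{proposition}\label{prop:small}
Let $\alpha>1$ and $d\ge2$. For each fixed $K\ge2$ there is $c_K>0$ such that $\mathcal R(K,T)\ge c_KT^{1/(2+\beta K)}$ for all $T\ge1$.
\end{proposition}

If $\beta=1$ and $\alpha>3d_*/2$, then $\mathcal R(2,T)\gtrsim T^{1/4}$ is polynomially larger than $\mathcal R(K_0,T)\asymp_{\log}T^{d_*/(2\alpha+d_*)}$. Some restriction in Corollary~\ref{cor:smooth} is therefore necessary. When $d_*=\beta=1<d$, we have $\zeta=1/(K+2)$. In that case both terms of Theorem~\ref{thm:upper} are attained, and the threshold $\alpha\le1+d_*/2$ is exact.

\section{Conclusion and Discussion}

We determined the minimax regret of best-of-$K$ selection up to constants for $\alpha\le1$, and up to logarithmic factors for $\alpha>1$ in the range of Corollary~\ref{cor:smooth}. Some questions remain. For $\alpha>1$ we have not identified the logarithmic factors. When $\alpha>1+d_*/2$, $\gamma<\alpha\beta$ and $K<K_0$, our upper and lower exponents can differ. Our constants depend on the ambient dimension through the dyadic partition, so a data-driven partition would be preferable for very high-dimensional embeddings. Finally, the policy requires $\alpha$ and $L$.

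\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\item Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. \emph{COLT}.
\item Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3.
\item Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32.
\item Bubeck, S., Munos, R., Stoltz, G. and Szepesv\'ari, C. (2011). $\mathcal X$-armed bandits. \emph{JMLR}, 12.
\item Cl\'emen\c con, S. and Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. \emph{ICML}.
\item Hadiji, H. (2019). Polynomial cost of adaptation for $\mathcal X$-armed bandits. arXiv:1905.10221.
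\item Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. \emph{STOC}.
\item Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. \emph{JMLR}, 19.
\item Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}; arXiv:2012.06076.
\item Ma, Y., Jiang, F., Zhao, Z. and Yu, Y. (2026). Black-box test-time personalization: optimality and collaboration. arXiv:2611.40278.
\item Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{Ann. Statist.}, 41.
\item Rainer, A. (2022). Quantitative tame properties of differentiable functions with controlled derivatives. arXiv:2208.04006.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Wang, Y., Balakrishnan, S. and Singh, A. (2019). Optimization of smooth functions with noisy observations: local minimax rates. \emph{IEEE Trans. Inform. Theory}, 65; arXiv:1803.08586.
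\item Yomdin, Y. (1984). The set of zeroes of an ``almost polynomial'' function. \emph{Proc. Amer. Math. Soc.}, 90.
\end{list}}

\appendix

\section{Proof of the Upper Bound}

Let $\Lambda=1$ if $\alpha\le1$, and $\Lambda=\log(eT)$ otherwise. Write $a\preceq b$ for $a\lesssim\Lambda^Cb$ with a constant $C$. Thus $\preceq$ hides no logarithm when $\alpha\le1$.

Let $\mu_j$ be the expected number of rounds of level $j$, and put $\Delta_t^+=(U_t-f)_+$ and $\Delta_t^-=(f-U_t)_+$. The \emph{reward rank} $W(x)=\PX(f\le f(x))$ is uniform on $[0,1]$ under $\PX$, by Assumption~\ref{as:ac}. Define
\[
\psi(u,v)=u\,(1\wedge Ku^\beta/v),\qquad\psi(u)=\psi(u,1).
\]
For $v\le1\le\lambda$ we have $\psi(u,v)\le\psi(u)/v$ and $\psi(\lambda u,v)\le\lambda^2\psi(u,v)$.

\subsection{Errors of the Index}

\begin{lemma}\label{lem:index}
There is a constant $C_1\ge1$ such that the following hold.
\begin{enumerate}[(i)]
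\item A level-$j$ cube stores at most $C_1\Lambda\eps_j^{-2}$ observations.
\item For $x\in\X$, $t\le T$ and $y\ge0$, $\ \Pp(\Delta_t^-(x)>y)\le\frac1T+\sum_{j\ge0}\frac{\mu_j}{2T}e^{-y^2/\eps_j^2}$.
\item For $j\ge0$ and $\lambda\ge1$, $\ \sum_t\Pp\bigl(j_t=j,\ \Delta_t^+(X_t)>C_1\Lambda\lambda\eps_j\bigr)\lesssim Te^{-\lambda^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (iii) is trivial for $j=0$, since $\Delta_t^+\le1$.

\emph{Case $\alpha\le1$.} A full cube receives no further observations, which gives (i). Say that a cube is \emph{opened} when its parent becomes full. The at most $2^d$ level-zero cubes meeting $\X$ are opened at time zero. When a level-$j$ cube $Q$ is opened, it is empty and $b_Q=\sqrt{\log(eT/n_Q)}\ge1$ is already determined. Put
\[
Z_Q=\frac1{\eps_j(1+m_j)}\sum_{s\text{ stored in }Q}(Y_s-f(X_s)).
\]
The sum has at most $m_j$ martingale increments, each with conditional range at most one. Since $\eps_j^2(1+m_j)>1$, the Azuma--Hoeffding inequality gives $\Pp(\pm Z_Q>y)\le e^{-2y^2}$, conditionally on the history at opening.

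If $Q$ is full and $x\in Q\cap\X$, then $|\widehat f_Q(x)-f(x)-\eps_jZ_Q|\le(1+Ld^{\alpha/2})\eps_j$. Take $C_0\ge2+Ld^{\alpha/2}$. When $j_t(x)=j+1$ and $Q=Q_j(x)$, we obtain
\begin{equation}\label{eq:err}
\Delta_t^-(x)\le\eps_j(-Z_Q-b_Q)_+,\qquad\Delta_t^+(x)\le\eps_j(Z_Q+2C_0b_Q)_+ .
\end{equation}
The probability that $Q=Q_j(x)$ is opened and $-Z_Q>b_Q+y/\eps_j$ is at most
\[
\E\Bigl[\mathbf 1\{Q\text{ is opened}\}\frac{n_Q}{eT}\Bigr]e^{-2y^2/\eps_j^2}.
\]
This is at most $1/T$ for $j=0$, and at most $\frac{\mu_{j-1}}{2T}e^{-y^2/\eps_{j-1}^2}$ for $j\ge1$. Summing over $j$ proves (ii).

For (iii), set $m_{-1}=1$. The children of the $r$th level-$(j-1)$ cube to become full have $n_Q\ge rm_{j-1}$. Hence at most $2^dn/m_{j-1}$ opened level-$j$ cubes have $n_Q\le n$, and this also holds for $j=0$. Apply this bound with $n=eTe^{-\lambda^2}$ and with $n=T$. It shows that the expected number of opened level-$j$ cubes with $b_Q>\lambda$ or $Z_Q>\lambda$ is $\lesssim Te^{-\lambda^2}/m_{j-1}$. By \eqref{eq:err}, a round of level $j+1$ with $\Delta_t^+(X_t)>(2C_0+1)\lambda\eps_j$ is stored in a child of such a cube. The children of one cube store at most $2^dm_{j+1}\lesssim m_{j-1}$ observations, which proves (iii).

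\emph{Case $\alpha>1$.} Each observation stored in $Q$ multiplies $\det A_Q$ by at least $1+\eps_j^2$. Since the features are bounded, $\log\det A_Q\lesssim\Lambda$. This proves (i).

Enumerate the at most $T$ nonempty cubes in order of first use. For each position in this list, the self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that with probability at least $1-\delta/T$, at all times,
\[
\Bigl\|\sum_s\phi_Q(X_s)(Y_s-f(X_s))\Bigr\|_{A_Q^{-1}}^2\le\tfrac12\log\bigl(T\sqrt{\det A_Q}/\delta\bigr).
\]
Taylor expansion gives $f=\phi_Q^\top\theta+r$ on $Q$, with $\|\theta\|\lesssim1$ and $|r|\lesssim\eps_j$. By (i),
\[
\Bigl\|\sum_s\phi_Q(X_s)r(X_s)\Bigr\|_{A_Q^{-1}}^2\le\sum_sr(X_s)^2\lesssim\Lambda .
\]
Moreover,
\[
\widehat f_Q(x)-f(x)=\phi_Q(x)^\top A_Q^{-1}\Bigl[\sum_s\phi_Q(X_s)\bigl(Y_s-f(X_s)+r(X_s)\bigr)-\theta\Bigr]-r(x).
\]
Thus, with probability at least $1-\delta$, we have $|\widehat f_Q(x)-f(x)|\lesssim\eps_j\sqrt{\Lambda+\log(1/\delta)}$ whenever a level-$j$ cube $Q$ resolves $x$. Taking $\delta=1/T$ and $C_0$ large proves (ii). Taking $\delta=e^{-\lambda^2}$ proves (iii).
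\end{proof}

\subsection{Covering the Level Sets}

The second part of the next proof applies Rolle's theorem along lines. This is a classical device for bounding zero sets (Yomdin, 1984; see also Rainer, 2022).

\begin{lemma}\label{lem:cover}
For $p>0$, each of the sets $\{x\in\X:W(x)\ge1-p\}$ and $\{x\in\X:W(x)\le p\}$ meets $\lesssim h_j^{-d_*}(p+h_j^\gamma)$ cubes of level $j$ if $\alpha\le1$. For $\alpha>1$ the same holds with an extra factor $(j+1)^2$.
\end{lemma}

\begin{proof}
Replacing $f$ by $1-f$ exchanges the two sets, so consider the first. It has the form $\{x\in\X:f(x)\ge q\}$ and mass at most $p$. Write $h=h_j$ and $g=f-q$. It suffices to bound the size of any family of points $x_i$ in this set whose balls $B_i=B(x_i,h)$ are disjoint.

On each $B_i$ we have $g\ge-Ch^{\alpha\wedge1}$. By Assumptions~\ref{as:mass} and~\ref{as:ac}, the number of balls is $\lesssim h^{-d_*}(p+h^{(\alpha\wedge1)\beta})$. This proves the lemma unless $\alpha>1$ and $d_*=d$, which we now assume.

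\emph{A local scale.} Let $\partial_\omega$ denote the derivative in the unit direction $\omega$, let $A=d^{k/2}L$, and define
\[
r(x)=\max_{1\le m\le k}\Bigl(A^{-1}\sup_\omega|\partial_\omega^mf(x)|\Bigr)^{1/(\alpha-m)}\le1 .
\]
By Taylor expansion,
\begin{equation}\label{eq:osc}
\operatorname{osc}_{B(x,s)}f\lesssim s^\alpha\qquad\text{for all }s\ge r(x).
\end{equation}

Suppose $r=r(x)>0$, and let $m$ attain the maximum. The homogeneous polynomial $\omega\mapsto\partial_\omega^mf(x)$ has maximum modulus $Ar^{\alpha-m}$ on the sphere. By equivalence of norms, its modulus is at least half of this on a cap of fixed radius. For $\|x'-x\|\le cr$ with $c\le1$, Taylor expansion gives $|\partial_\omega^mf(x')-\partial_\omega^mf(x)|\lesssim c^{\alpha-k}r^{\alpha-m}$. Fix $c$ so small that $\partial_\omega^mf$ has no zero in $B(x,cr)$ for any $\omega$ in the cap.

By Rolle's theorem, $g$ has at most $k$ monotone pieces on each chord of $B(x,cr)$ in such a direction. If $x\in\X$, then $|g|\lesssim1$ on this ball, so the integral of $|\partial_\omega g|/(|g|+h^\alpha)$ along the chord is $\lesssim j+1$. The cap contains a basis of $\mathbb R^d$ with bounded condition number. Integrating over chords in these $d$ directions gives
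\begin{equation}\label{eq:up}
\int_{B(x,cr(x))}\frac{\|\nabla g\|}{|g|+h^\alpha}\lesssim(j+1)\,r(x)^{d-1}.
\end{equation}

\emph{Counting the balls.} Let $M\ge1$ be a large constant. As above, the number of balls on which $g\ge-Mh^\alpha$ is $\lesssim h^{-d}(p+h^{\alpha\beta})$. Call the other balls \emph{steep}. On a steep ball, $g$ has a zero, its oscillation $o_i$ exceeds $Mh^\alpha$, and $|g|\le o_i$. For large $M$, \eqref{eq:osc} forces $r(x_i)\ge4h/c$.

Let $P$ be the Taylor polynomial of $g$ at $x_i$. Equivalence of norms gives $\int_{B_i}\|\nabla P\|\gtrsim h^{d-1}\operatorname{osc}_{B_i}P$. On $B_i$ we also have $|g-P|\lesssim h^\alpha$ and $\|\nabla g-\nabla P\|\lesssim h^{\alpha-1}$. For large $M$ it follows that $\int_{B_i}\|\nabla g\|\gtrsim h^{d-1}o_i$, and hence
\begin{equation}\label{eq:down}
\int_{B_i}\frac{\|\nabla g\|}{|g|+h^\alpha}\gtrsim h^{d-1}\qquad\text{for every steep ball}.
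\end{equation}

Fix a dyadic $\rho\in[h,1]$ and consider the steep balls with $\rho/2<r(x_i)\le\rho$. Choose a maximal $(c\rho/4)$-separated subset of their centers. For each chosen center $x$, \eqref{eq:osc} gives $|g|\lesssim\rho^\alpha$ on $B(x,\rho)$. The two assumptions therefore bound the number of chosen centers by $C\rho^{\alpha\beta-d}$. Every ball under consideration lies in $B(x,cr(x))$ for some chosen $x$. By \eqref{eq:up} and \eqref{eq:down}, there are $\lesssim(j+1)h^{1-d}\rho^{\alpha\beta-1}$ such balls. Summing over the $j+1$ values of $\rho$ gives at most $C(j+1)^2h^{-d+(\alpha\beta\wedge1)}$ steep balls.
\end{proof}

\subsection{Regret in One Round}

To implement tie-breaking, attach an independent uniform label to each candidate and order candidates lexicographically by $(U_t,\text{label})$. Given $\mathcal F_{t-1}$, the \emph{index rank} $V$ of a labeled point is the probability that an independent labeled draw falls below it. It is uniform on $[0,1]$. The selected candidate has density $KV^{K-1}$ with respect to the law of one labeled draw. Its rank $V_t$ satisfies $\Pp(V_t\le v)=v^K$. Put $\overline V_t=V_t\vee W(X_t)$.

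\begin{lemma}\label{lem:round}
For every $t$,
\[
\E[f(X_t^*)-f(X_t)]\lesssim\E\,\psi\bigl(\Delta_t^-(X_t^*),W(X_t^*)\bigr)+\E\,\psi\bigl(\Delta_t^+(X_t),\overline V_t\bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{t-1}$. Write $G=f(X_t^*)-f(X_t)$, $a=\Delta_t^-(X_t^*)$ and $b=\Delta_t^+(X_t)$. Since $U_t(X_t)\ge U_t(X_t^*)$, we have $G\le a+b$, and so
\[
G\le2a\,\mathbf 1\{0<G\le2a\}+2b\,\mathbf 1\{0<G\le2b\}.
\]
Given $X_t^*$, the other candidates are i.i.d.\ draws conditioned on an event of probability $W(X_t^*)$. The first indicator requires one of them to have reward within $2a$ of $f(X_t^*)$. By Assumption~\ref{as:ac} and a union bound, the first term has conditional mean $\lesssim\psi(a,W(X_t^*))$. Conditioning instead on the selected labeled candidate bounds the second term by $C\psi(b,V_t)$.

It remains to replace $V_t$ by $\overline V_t$. Write $\Delta=\Delta_t^+$, and consider the set of labeled points
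\[
S=\{V<W/8,\ \ 0<\Delta^\beta<W\}.
\]
Outside $S$ we have $\psi(\Delta,V)\le8\psi(\Delta,V\vee W)$. If $S$ is nonempty, choose $x_0\in S$ with $w:=W(x_0)\ge\frac12\sup_SW$. On $S$ we have $V<w/4$ and $\Delta\le(2w)^{1/\beta}$. Thus $S$ contributes at most $(2w)^{1/\beta}(w/4)^K$ to $\E\psi(b,V_t)$.

The set $S'=\{W\le w/2,\ V>w/4\}$ has mass at least $w/4$. On $S'$ we have $U_t\ge U_t(x_0)>f(x_0)$ and $W(x_0)-W\ge w/2$. Assumption~\ref{as:ac} then gives $\Delta\gtrsim w^{1/\beta}$. Also $V\vee W\le2V$ on $S'$, so $\psi(\Delta,V\vee W)\gtrsim w^{1+1/\beta}/V$ there. Consequently,
\[
\E\psi(b,\overline V_t)\gtrsim w^{1+1/\beta}\int_{S'}KV^{K-2}\ge w^{1/\beta}(w/4)^K ,
\]
which absorbs the contribution of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $J$ be the largest $j$ with $h_j\ge h_*$, and define
\[
z_j=1+|J-j|,\quad\lambda_j^2=2(2\alpha+d_*)z_j,\quad H_j=h_j^{-2\alpha-d_*},\quad N_j=H_j(K^{-1}+h_j^\gamma).
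\]
Then $N_J\asymp T$, $\Psi\asymp T\psi(\eps_J)$, and $2^{2\alpha}\le N_{j+1}/N_j\le2^{2\alpha+d_*}$. In particular, $Te^{-\lambda_j^2}\lesssim N_j$ for $j\le J$. If $\alpha>1$, then $J\preceq1$. We first note that
\begin{equation}\label{eq:sum}
\sum_{j\le J}z_j^3N_j\psi(\eps_j)\preceq\Psi .
\end{equation}
If $\gamma=\alpha\beta$, this holds because $N_j\psi(\eps_j)\asymp H_j\eps_j^{1+\beta}$ grows geometrically. Otherwise $\alpha>1$, and it holds because $N_j\psi(\eps_j)$ is nondecreasing.

Call round $t$ \emph{inflated} if $\Delta_t^+(X_t)>C_1\Lambda\lambda_{j_t}\eps_{j_t}$.

\paragraph{Step 1: the number of coarse rounds.} We show that
\begin{equation}\label{eq:count}
\textstyle\sum_{i\le j}\mu_i\preceq z_jN_j\qquad(j\le J).
\end{equation}
Each round of level at most $j$ belongs to at least one of four groups.
\begin{itemize}
\item Inflated rounds. Their expected number is $\lesssim\sum_{i\le j}N_i$, by Lemma~\ref{lem:index}(iii).
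\item Rounds with $W(X_t^*)<1-\lambda_j^2/K$. Their expected number is at most $Te^{-\lambda_j^2}\lesssim N_j$.
\item Rounds with $\Delta_t^-(X_t^*)>\lambda_j\eps_j$. Since $X_t^*$ is independent of $\mathcal F_{t-1}$, Lemma~\ref{lem:index}(ii) bounds their expected number by $1+\frac12\sum_{i\le j}\mu_i+Te^{-\lambda_j^2}$.
\item The remaining rounds. If such a round has level $i$, then $f(X_t^*)-f(X_t)\lesssim\Lambda\lambda_i\eps_i$, so $W(X_t)\ge1-\lambda_i^2/K-C(\Lambda\lambda_i\eps_i)^\beta$. By Lemmas~\ref{lem:index}(i) and~\ref{lem:cover}, there are $\preceq z_iN_i$ of them at level $i$.
\end{itemize}
Move $\frac12\sum_{i\le j}\mu_i$ to the left side and use $\sum_{i\le j}z_iN_i\lesssim z_jN_j$. This proves \eqref{eq:count}.

\paragraph{Step 2: underestimation.} We have $\E[1/W(X_t^*)]=K/(K-1)\le2$ and $\int_0^\infty e^{-y^2/\eps^2}\,d\psi(y)\lesssim\psi(\eps)$. By independence and Lemma~\ref{lem:index}(ii), the first terms in Lemma~\ref{lem:round} sum to at most
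\[
2\sum_t\sup_{x\in\X}\E\psi(\Delta_t^-(x))\lesssim1+\sum_j\mu_j\psi(\eps_j)\preceq\Psi .
\]
The last step uses \eqref{eq:sum} and \eqref{eq:count} for $j\le J$, the identity $\sum_j\mu_j=T$ for $j>J$, and $\Psi\ge1$.

It remains to bound $\sum_t\E\psi(\Delta_t^+(X_t),\overline V_t)$.

\paragraph{Step 3: inflated rounds and fine rounds.} For any event $E$, the law of $V_t$ gives $\E[\mathbf 1_E/V_t]\le2\Pp(E)^{1-1/K}$. By concavity, if $n=\sum_t\Pp(E_t)$, then
\begin{equation}\label{eq:rank}
\sum_t\E[\mathbf 1_{E_t}/V_t]\le2T^{1/K}n^{1-1/K}\le2\sqrt{Tn}.
\end{equation}
Group the inflated rounds of level $j$ by the interval $(2^l,2^{l+1}]$ containing $\Delta_t^+(X_t)/(C_1\Lambda\lambda_j\eps_j)$. By Lemma~\ref{lem:index}(iii) and \eqref{eq:rank}, all inflated rounds together contribute
\[
\preceq T\sum_{j,l\ge0}4^l\lambda_j^2\psi(\eps_j)e^{-4^l\lambda_j^2/2}\lesssim T\psi(\eps_J),
\]
where we used $\psi(\eps_j)\le2^{2\alpha z_j}\psi(\eps_J)$. In a non-inflated round of level $j>J$, we have $\Delta_t^+(X_t)\preceq\lambda_j\eps_j\lesssim\eps_J$. Since $\E[1/V_t]\le2$, these rounds also contribute $\preceq T\psi(\eps_J)$.

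\paragraph{Step 4: the other rounds.} The non-inflated rounds of level $j\le J$ contribute $\preceq z_jG_j$, where
\[
G_j=\sum_t\E\bigl[\mathbf 1\{j_t=j\}\psi(\eps_j,\overline V_t)\bigr].
\]
By \eqref{eq:sum}, it suffices to show $G_j\preceq z_j^2N_j\psi(\eps_j)$, allowing an additional term $\Psi+T^\zeta$ when $\alpha>1$.

Rounds with $\overline V_t>1/2$ contribute at most $2\mu_j\psi(\eps_j)$, which is covered by \eqref{eq:count}. If $K\ge2\lambda_j^2$, the rest contribute at most
\[
T\psi(\eps_j)\int_0^{1/2}Kv^{K-2}\,dv\lesssim T2^{-K}\psi(\eps_j)\lesssim N_j\psi(\eps_j).
\]

Now suppose $K<2\lambda_j^2$, so that $H_j\le KN_j\lesssim z_jN_j$. For $w\ge h_j^\gamma$, the expected number of level-$j$ rounds with $\overline V_t\le w$ is $\preceq Tw^2\wedge H_jw$. The first bound uses $V_t\le w$. The second uses $W(X_t)\le w$ and Lemmas~\ref{lem:index}(i) and~\ref{lem:cover}. Summing over dyadic $w$, the rounds with $h_j^\gamma<\overline V_t\le1/2$ contribute
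\[
\preceq\psi(\eps_j)\sum_{l\ge1}(T2^{-l}\wedge H_j)\lesssim\psi(\eps_j)H_j\log(e+T/H_j)\lesssim z_j^2N_j\psi(\eps_j),
\]
because $T\lesssim H_J$.

Finally, there are $\preceq H_jh_j^\gamma=h_j^{-D}$ rounds of level $j$ with $\overline V_t\le h_j^\gamma$. By $\psi(\eps_j,\cdot)\le\eps_j$ and \eqref{eq:rank}, they contribute
\begin{equation}\label{eq:bottom}
\preceq h_j^{\alpha-D}\ \wedge\ K\,T^{1/K}h_j^{\alpha(1+\beta)-D(1-1/K)} .
\end{equation}
If $\gamma=\alpha\beta$, the first expression equals $H_j\eps_j^{1+\beta}\asymp N_j\psi(\eps_j)$. This completes the proof for $\alpha\le1$.

If $\alpha>1$, then $K<2\lambda_j^2\preceq1$. Put $h_\dagger=T^{-1/(D+\alpha\beta K)}$. For $h_j\ge h_\dagger$, the first expression in \eqref{eq:bottom} is at most $T^\zeta$. For $h_J\le h_j\le h_\dagger$, the second is monotone in $h_j$, so it is bounded by its values at the two endpoints. At $h_\dagger$ it equals $KT^\zeta$. At $h_J$ it is at most $KT\eps_J^{1+\beta}\preceq\Psi$, since $h_J^{-D}\le T$. \qed

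\section{Proof of the Lower Bound}

We construct a Cantor-type distribution on which rewards can be perturbed independently in many separated cells. For large $K$ we place perturbations in few cells and use a change of measure as in Auer et al.\ (2002). For smaller $K$ we use Assouad's method.

We need the following case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4, with all derivatives prescribed to be zero). If a function on a subset of $\mathbb R^d$ satisfies $|g|\le M$ and $|g(x)-g(x')|\le M\|x-x'\|^\alpha$, then it is $(\alpha,C_{\alpha,d}M)$-H\"older.

\subsection{Construction}

Let $h=c_*h_*$ and $\eps=h^\alpha$. Let $\delta$ be the largest power of two with $\delta^{1/\beta}\le\eps/4$. Choose the constant $c_*\le1$ so that $\delta\le1/64$. Then
\begin{equation}\label{eq:delta}
(2\delta)^{1/\beta}>\eps/4,\qquad\Psi\asymp T\eps(1\wedge K\delta).
\end{equation}
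A \emph{block} is a half-open dyadic subinterval of $[0,1)$.

\paragraph{Coordinate maps.} For $u\in[0,1)$ with binary digits $b_n$ and for $\theta\ge1$, put $\chi_\theta(u)=\sum_{n\ge1}b_n2^{-n\theta}$. This map is strictly increasing, sends $2^{-n}$ to $2^{-n\theta}$, and oscillates by at most $|I|^\theta$ on a block $I$. If $\theta>1$ and $u,u'$ first differ in digit $n$, then $|\chi_\theta(u)-\chi_\theta(u')|\asymp2^{-n\theta}$. In particular, $|\chi_\theta(u)-\chi_\theta(u')|\gtrsim|u-u'|^\theta$, which also holds for $\theta=1$.

For $\kappa\in(0,1]$, let $\eta_\kappa$ be the largest power of two not exceeding $h^\kappa$. For $\theta\ge1/\kappa$, define
\[
s_{\theta,\kappa}(u)=\chi_\theta(u)+h\lfloor u/\eta_\kappa\rfloor\in[0,3].
\]
Distinct blocks of length $\eta_\kappa$ have images at least $h$ apart. The oscillation on any block $I$ is $\lesssim|I|^{1/\kappa}$. Hence the image of the uniform law gives mass $\gtrsim r^\kappa$ to each ball of radius $r\le1$ centered in its support.

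We choose $\kappa$, a coordinate map $s$ and a base function $g$ as follows.
\begin{itemize}
\item \emph{Case A: $\gamma=\alpha\beta<1$.} Take $\kappa=1$, $s=s_{1/(\alpha\beta),1}$ and $g=\chi_{1/\beta}$.
\item \emph{Case B: otherwise.} Here $\gamma=1$, or else $\gamma=\beta$ and $d_*<d$. Take $\kappa=\gamma$ and $s=g=s_{1/\beta,\kappa}$.
\end{itemize}
In both cases $\gamma=\kappa\wedge\alpha\beta$ and $0\le d_*-\kappa\le d-1$. The difference $g-\chi_{1/\beta}$ is nondecreasing and vanishes at zero. It is constant on blocks of length $\delta$, since $\delta\le\eta_\kappa$ in Case B. Thus $g$ oscillates by at most $\eps/4$ on each such block.

If $d_*>\kappa$, let $\kappa'=(d_*-\kappa)/(d-1)$ and $s'=s_{1/\kappa',\kappa'}$. Otherwise let $s'=0$ and $\eta_{\kappa'}=1$.

\paragraph{The candidate distribution.} Let $\iota$ be uniform on $\{0,\dots,15\}$ and let $u,u_2,\dots,u_d$ be uniform on $[0,1)$, all independent. Let $\PX$ be the law of
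\[
X=\frac1{64\sqrt d}\bigl(4\iota+s(u),\ s'(u_2),\dots,s'(u_d)\bigr),
\]
and let $\X$ be its support. It has diameter at most one. Assumption~\ref{as:mass} holds because the mass exponents of the coordinates add up to $d_*$. Since $X$ determines $(\iota,u)$, we regard these as functions of $X$.

A \emph{cell} is specified by $\iota$, the $\eta_\kappa$-block of $u$, and the $\eta_{\kappa'}$-blocks of $u_2,\dots,u_d$. Distinct cells are at distance $\gtrsim h$.

Let $p$ be the maximum of $\delta$ and the largest power of two not exceeding $1/(32K)$. The \emph{test cells} $C_1,\dots,C_N$ are those meeting $\{u<p\}$. Each set $A_i=C_i\cap\{u<p\}$ has mass $p/N$. We have $N\ge16$ and
\begin{equation}\label{eq:N}
N\gtrsim h^{-d_*}(h^\kappa\vee p)\gtrsim h^{-d_*}(K^{-1}+h^\gamma)\ge T\eps^2 .
\end{equation}

\paragraph{The rewards.} For $\sigma\in\{0,1\}^N$, take Bernoulli rewards with mean
\[
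f_\sigma=\frac12+a\Bigl(\eps\sum_{i=1}^N\sigma_i\mathbf 1_{C_i}-g(u)\Bigr),
\]
extended to $\X$ by continuity. Here $a\le1/12$ is a small constant, so $f_\sigma\in[1/4,3/4]$.

The sum $\eps\sum_i\sigma_i\mathbf 1_{C_i}$ is $(\alpha,C)$-H\"older, by the separation of cells and Whitney's theorem. In Case A, if $u,u'$ first differ in digit $n$, then $|g(u)-g(u')|\lesssim2^{-n/\beta}\lesssim|s(u)-s(u')|^\alpha$. Points with different $\iota$ are a constant distance apart, so Whitney's theorem also applies to $g(u)$. In Case B, $g(u)$ is the restriction of a fixed smooth periodic function of the first coordinate. Hence $f_\sigma$ is $(\alpha,L)$-H\"older for small $a$.

Since $|g(u)-g(u')|\gtrsim|u-u'|^{1/\beta}$, the variable $g(u)$ falls in an interval of length $b$ with probability $\lesssim b^\beta$. The perturbation takes only two values, so Assumption~\ref{as:ac} holds for every $f_\sigma$.

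\paragraph{Information.} Let the $\sigma_i$ be i.i.d.\ Bernoulli$(q)$, with $q\le1/2$ chosen below. Fix a policy, and let $n_i$ count its selections from $C_i$. Probabilities and expectations now include the prior.

Compare the laws of the history given $\sigma_i=0$ and given $\sigma_i=1$, possibly also conditioning both on $\sigma_{i'}=0$ for one other index. Each selection from $C_i$ contributes at most $\frac{16}3a^2\eps^2$ to the Kullback--Leibler divergence, and other selections contribute nothing. The conditioning event of the first law has probability at least $1/4$. The chain rule, convexity and Pinsker's inequality therefore bound the total variation distance by
\[
\tau_i=4a\eps\sqrt{\E n_i}.
\]
Since $\sum_i\E n_i\le T$, \eqref{eq:N} lets us fix $a$ so small that
\begin{equation}\label{eq:tv}
\frac1N\sum_i\tau_i\le4a\eps\sqrt{T/N}\le\frac1{80}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

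\paragraph{The case $K\delta\ge16$.} Here $p=\delta$. Put $v=1\wedge(Kp/N)$ and $q=1/(Nv)\le1/16$. Let $B_i=C_i\cap\{u<8\delta\}$, which has mass at most $8p/N$.

On $\bigcup_{\sigma_i=1}A_i$, the mean reward is at least $1/2+3a\eps/4$. Outside $\bigcup_{\sigma_i=1}B_i$, it is at most $1/2$, because $g(u)\ge(8\delta)^{1/\beta}\ge\eps$ for $u\ge8\delta$.

Let $\xi=\sum_i\sigma_i\mathbf 1\{\mathcal D_t\cap A_i\ne\varnothing\}$. Then $\E\xi=Nq\{1-(1-p/N)^K\}\ge1-e^{-1}$. The summands have nonpositive covariances, since $(1-2p/N)^K\le(1-p/N)^{2K}$. The second moment inequality gives
\[
\Pp(\xi>0)\ge\frac{\E\xi}{1+\E\xi}>\frac13 .
\]

Let $\nu_i$ be the probability that $X_t\in B_i$, given the history before round $t$. As a function of the history, it does not depend on $\sigma$. It satisfies $0\le\nu_i\le8v$ and $\sum_i\nu_i\le1$. By \eqref{eq:tv},
\[
\Pp\Bigl(X_t\in\bigcup_{\sigma_i=1}B_i\Bigr)=q\sum_i\E[\nu_i\mid\sigma_i=1]
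\le q\sum_i\bigl(\E[\nu_i\mid\sigma_i=0]+8v\tau_i\bigr)\le\frac q{1-q}+\frac1{10}\le\frac16 .
\]
Each round therefore has Bayes regret at least $a\eps/8$. The total is $\gtrsim\Psi$ by \eqref{eq:delta}.

\paragraph{The case $K\delta<16$.} Take $q=1/2$. Here $Kp\asymp1$ and $\delta\le p\le1/64$. Consider the event that two candidates have $u$ in the same $\delta$-block of $[0,p)$ and have different $\iota$, while all other candidates have $u\ge32p$. Its probability is
\[
\binom K2\frac{15}{16}\,p\delta\,(1-32p)^{K-2}\gtrsim K\delta .
\]
Denote the two candidates, in order of appearance, by $x\in A_i$ and $x'\in A_{i'}$. Given the event, $i\ne i'$ and each index is uniform on $\{1,\dots,N\}$.

The values of $g$ at $x$ and $x'$ differ by at most $\eps/4$. At every other candidate, $g$ exceeds both by at least $(32p)^{1/\beta}-p^{1/\beta}\ge(16\delta)^{1/\beta}\ge2\eps$. If $(\sigma_i,\sigma_{i'})=(1,0)$, every choice other than $x$ thus loses at least $3a\eps/4$. If $(\sigma_i,\sigma_{i'})=(0,1)$, choosing $x$ loses at least the same amount.

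The laws of the past in these two cases are within total variation distance $\tau_i+\tau_{i'}$, by comparison with the case $(0,0)$. Since $\mathcal D_t$ is independent of $\sigma$ and the past, the Bayes regret given $\mathcal D_t$ is at least $\frac3{16}a\eps(1-\tau_i-\tau_{i'})$. Averaging with \eqref{eq:tv} and summing over rounds gives regret $\gtrsim T\eps K\delta\gtrsim\Psi$. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Put $\zeta_0=(\alpha+d_*-\alpha\beta)/(2\alpha+d_*)$. The expression \eqref{eq:rate} is nondecreasing in $K\ge1$, so $\Psi\ge T^{\zeta_0}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to check $\zeta\le\zeta_0$.

This holds for all large $K$, since $\zeta\to0$. If $\gamma=\alpha\beta$, the two fractions have the same numerator, and $\zeta$ has the larger denominator. In general, $\zeta$ decreases in both $\gamma\ge\beta$ and $K\ge2$. At $\gamma=\beta$ and $K=2$, the inequality $\zeta\le\zeta_0$ is equivalent to
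\[
(1-\alpha)(2\alpha+d_*)+(2\alpha-1)(\alpha+d_*-\alpha\beta)\ge0 .
\]
The left side is at least $\alpha(2+d_*-2\alpha)$, which is nonnegative for $\alpha\le1+d_*/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\eps=4^{-1/\beta}T^{-1/(2+\beta K)}$, so that $T\eps^{\beta K}\le\eps^{-2}$. In the plane of the first two coordinates, define
\[
I_0=[0,\tfrac12]\times\{0\},\qquad I_1=[0,\eps]\times\{0\},\qquad I_2=[0,\eps]\times\{2\eps\}.
\]
Let $\PX$ mix the uniform laws on these segments with weights $1-2\eps^\beta$, $\eps^\beta$ and $\eps^\beta$. Take Bernoulli rewards with means $f_\pm(x)=\frac12+a(x_1\pm x_2)$, where $a=L\wedge\frac1{20}$.

A ball of radius $r\le1$ centered in the support has mass $\gtrsim r\ge r^{d_*}$. A reward interval of length $b\le1$ has mass $\lesssim b+\eps^\beta(1\wedge b/\eps)\lesssim b^\beta$. Both instances therefore belong to the class.

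Let $R_\pm$ be the expected regrets of a given policy. Under $f_-$, a selection from $I_2$ loses at least $a\eps$ unless all candidates lie in $I_2$. If $R_-\ge a/\eps$, we are done. Otherwise, the expected number of selections from $I_2$ under $f_-$ is at most $T\eps^{\beta K}+R_-/(a\eps)\le2\eps^{-2}$. The two means differ only on $I_2$, and there by $4a\eps$. The divergence between the laws of the history is thus at most $\frac{16}3(4a\eps)^2\cdot2\eps^{-2}\le\frac12$, and their total variation distance is at most $1/2$.

With probability at least $\eps^{\beta K}$, the first candidate lies in $I_2$ and all others lie in $I_1$. The first candidate is then best by at least $a\eps$ under $f_+$, and worst by at least $a\eps$ under $f_-$. Hence $R_++R_-\ge\frac12aT\eps^{1+\beta K}$, which is a constant depending on $K$ times $T^{1/(2+\beta K)}$.
\end{proof}

\end{document}
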